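# A Short Proof of the Learned-Parameter Theorem for Online Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

An online allocation algorithm sees a list of nonnegative $d$-dimensional vectors in each step and chooses among them, so as to optimize a monotone homogeneous function of the sum of its choices. Cohen and Panigrahi (NeurIPS 2025) showed that $d$ learned parameters of polynomial range and precision suffice for a nearly optimal fractional solution.

We give a short, elementary proof of this theorem. The algorithm averages the greedy choice over a box of integer price vectors. The position of the box is found by raising one price at a time, and a single potential inequality shows that this process ends quickly at a good position. The proof needs no balancing of the instance, convex program, strong duality, sensitivity analysis or discretization of the prices.

## 1 Introduction

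A learning-augmented online algorithm receives a prediction about its input before the input arrives. A prediction is most useful when it is short, since it can then be learned from few examples. It is therefore natural to ask how little an online algorithm must be told in order to be nearly optimal.

Cohen and Panigrahi [5] answered this question for online allocation, a framework that includes congestion minimization in routing, machine scheduling and fair division. They showed that one bounded-precision parameter per coordinate is enough, however many steps and options there are. Their proof has four stages:

1. Transform the input into a *balanced* instance, by different procedures for minimization and maximization.
2. Derive an exponential assignment rule from the KKT conditions of an entropy program.
3. Bound the Lagrange multipliers by sensitivity analysis.
4. Show that the rule tolerates rounding of the multipliers.

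A rescaling of the coordinates then extends the result to general objectives.

In this paper, we keep the final rescaling and replace all four stages by one potential argument. We do this by changing the assignment rule. The analysis of the exponential rule depends on the number of options and the spread of their entries, which is why balancing is needed. Our rule only makes greedy choices with respect to prices, and neither quantity enters its analysis. Its parameters count the iterations of a short process, so they are bounded integers by construction.

**Organization.** Section 2 states the model and results, and Section 3 discusses earlier work. Section 4 contains the entire proof of the main theorem. Section 5 gives two applications. Appendix A, which the main proof does not use, examines when the rescaling can be avoided.

## 2 Our Contributions

We use the model of [5].

**Online Allocation Problem.** In step $t=1,\dots,T$, a finite nonempty list $A_t=(v_{t,k})_k$ of *options* in $\mathbb R^d_{\ge0}$ is revealed. The algorithm irrevocably chooses fractions $x_{t,k}\ge0$ with $\sum_k x_{t,k}=1$. The *load* of this fractional solution is $\sum_{t,k}x_{t,k}v_{t,k}$, and the aim is to minimize or maximize a known function $f$ of the load.

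We write $P$ for the set of loads of all fractional solutions and $\mathrm{OPT}$ for the optimal value. Like [5], we compare with an optimal fractional solution. The proofs work equally against any fixed fractional solution.

**Well-Behaved Functions.** A function $f:\mathbb R^d_{\ge0}\to\mathbb R_{\ge0}$ is *well-behaved* if $f(z)\le f(z')$ whenever $z\le z'$, and $f(\lambda z)=\lambda f(z)$ for $\lambda\ge0$. Inequalities between vectors are coordinatewise. Two examples are **MinMax** (minimize $\max_i z_i$) and **MaxMin** (maximize $\min_i z_i$).

**The Learned-Parameter Theorem.** Let $\mathbf{NET}(q,s)=\{0,\frac1s,\frac2s,\dots,q\}^d$, and assume throughout that $0<\epsilon\le\frac12$. The following statement covers Theorems 2.1, 4.1, 4.2 and E.1 of [5].

**Theorem 2.1.** *Let $q=\lceil 4d^2/\epsilon^2\rceil$. For every instance with a well-behaved objective, there are $\alpha\in\mathbf{NET}(q,1)$ and a deterministic online algorithm using $\alpha$ whose fractional solution has value at most $(1+3\epsilon)\mathrm{OPT}$ for minimization, and at least $(1-2\epsilon)\mathrm{OPT}$ for maximization. Moreover:*

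*(a) For **MinMax** and **MaxMin**, the algorithm needs no advance information about the instance other than $\alpha$.*

*(b) In general, it also needs a unit of measurement $w_i$ for each coordinate, which is zero or a power of two. The units and $\alpha$ can be supplied together as one vector in $\mathbb R^d$ whose entries have $O(\log(d/\epsilon))$ significant bits.*

For **MinMax** and **MaxMin**, the net in [5] is $\mathbf{NET}\big(\frac{d^2}{\epsilon}\ln\frac d\epsilon,\frac{d^3}{\epsilon^3}\big)$, which has about $d^5\epsilon^{-4}\ln(d/\epsilon)$ values per coordinate. In these two cases our proof gives $\sum_i\alpha_i\le2d^2/\epsilon^2$. Our vector, multiplied by the mesh $\epsilon^3/d^3$, therefore lies in that net as well.

**The Role of the Units.** The units in (b) are also present in [5]. Appendix F of that paper divides coordinate $i$ by its load in an optimal solution, and the point of the net is chosen for the rescaled instance. One can ask for more, namely that the net point be the *only* advance information for general objectives too. As a supplement, Appendix A shows that this is possible for the standard classes of objectives but not for all.

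**Theorem 2.2.** *Consider online algorithms that depend only on $f$, $d$ and $\epsilon$. A parameter vector from $\mathbf{NET}(\mathrm{poly}(d,1/\epsilon),1)$ suffices for a $(1\pm O(\epsilon))$-approximation*

*(a) when maximizing any well-behaved function, and*

*(b) when minimizing any subadditive well-behaved function, such as a monotone norm.*

*(c) In contrast, when minimizing $\sqrt{z_1z_2}$, no fixed finite set of parameter vectors gives a bounded approximation ratio.*

We do not revisit the results of [5] on sample complexity, rounding and robustness.

## 3 Related Work

The closest work is [5], which contains the only earlier proof of Theorem 2.1 that we know of. It builds on results for options with one nonzero coordinate, by Lattanzi et al. [10], Li and Xian [11], and Cohen and Panigrahi [4]. We take the rescaling by optimal loads from [4, 5]. Outside the main proof, we also borrow from [5] the idea of reserving an $\epsilon/d$ share of each step for a coordinate.

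Greedy allocation under learned prices was studied by Devanur and Hayes [7]. Its basic difficulty is that prices do not determine how to split ties. Vee et al. [13] and Cummings et al. [6] resolve this by using the multipliers of a strictly convex program, as does [5].

We resolve it by perturbing the prices. Uniform perturbation from a cube, and the fact that two slightly shifted cubes nearly coincide, come from the follow-the-perturbed-leader method of Hannan [8] and Kalai and Vempala [9]. Abernethy et al. [1] explain perturbation and regularization as two ways of smoothing a potential.

Raising prices in unit steps while tracking a potential is familiar from ascending auctions; see Ausubel [3]. Agrawal et al. [2] find proportional weights for matching by a related iterative adjustment. Averages of greedy solutions also appear in Lagrangian algorithms for packing and covering [14], and recently in the learned pricing scheme of Teng and Wang [12]. Those averages run over a whole trajectory of prices, whereas ours is described by one corner of a box. Our contribution is to combine these ideas into a direct proof of Theorem 2.1.

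## 4 Online Allocation for a Well-Behaved Objective via a Box of Prices

We define the assignment rule, prove a coordinatewise guarantee for it, and deduce Theorem 2.1.

**Greedy Choices.** For $p\in\mathbb Z^d$, let $p^+$ be $p$ with its negative entries replaced by zero. The *greedy choice at prices $p$* in step $t$ is the first option $v\in A_t$ that minimizes $\langle p^+,v\rangle$, or that maximizes it in a maximization problem. Let $y(p)\in P$ be the sum of these choices over all steps, and put $g(p)=\langle p^+,y(p)\rangle$. A linear function can be optimized separately in each step, so

$$
g(p)=\min_{z\in P}\langle p^+,z\rangle\quad\text{(minimization)},\qquad
g(p)=\max_{z\in P}\langle p^+,z\rangle\quad\text{(maximization)}.\tag{1}
$$

**The Box Rule.** Let $B=\lceil d/\epsilon\rceil$, $Q=\{1,\dots,B\}^d$ and $R=\{0,\dots,B\}^d$. With $\mathbf e_i$ denoting the $i$th unit vector,

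$$
Q\subseteq R+\mathbf e_i\ \text{ for every } i,\qquad |R|/|Q|=(1+1/B)^d\le e^{\epsilon}.\tag{2}
$$

Given $\alpha\in\mathbb Z^d_{\ge0}$, the *box rule* uses the price vectors $\alpha+u$ with $u\in Q$ for minimization, and $\alpha-u$ with $u\in R$ for maximization. It sets $x_{t,k}$ to the fraction of these price vectors at which option $k$ is the greedy choice. The decision depends only on $A_t$ and $\alpha$, so the rule is online. Writing $\mathbb E$ for a uniform average, its load is

$$
Y(\alpha)=\mathbb E_{u\in Q}\,y(\alpha+u)\quad\text{(minimization)},\qquad
Y(\alpha)=\mathbb E_{u\in R}\,y(\alpha-u)\quad\text{(maximization)}.
$$

Call a target $\ell\in\mathbb R^d_{>0}$ *attainable* if some $z\in P$ satisfies $z\le\ell$ (minimization) or $z\ge\ell$ (maximization).

**Theorem 4.1.** *Let $\ell$ be attainable, with $\max_i\ell_i\le\kappa\min_i\ell_i$. There is $\alpha\in\mathbb Z^d_{\ge0}$ with $\|\alpha\|_1\le2\kappa d^2/\epsilon^2$ such that $Y(\alpha)\le(1+3\epsilon)\ell$ for minimization, and $Y(\alpha)\ge(1-2\epsilon)\ell$ for maximization.*

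In both cases we find $\alpha$ with

$$
\epsilon\langle\alpha,\ell\rangle\le B\|\ell\|_1,\tag{3}
$$

which implies $\|\alpha\|_1\le\kappa dB/\epsilon\le2\kappa d^2/\epsilon^2$. The potential is the average of $g$ over the box that the rule does not use.

### 4.1 Minimization

*Proof of Theorem 4.1 for minimization.* Let $\Phi(\alpha)=\mathbb E_{u\in R}\,g(\alpha+u)$. For $p\ge0$, equation (1) gives

$$
g(p+\mathbf e_i)=\langle p,y(p+\mathbf e_i)\rangle+y_i(p+\mathbf e_i)\ \ge\ g(p)+y_i(p+\mathbf e_i).
$$

Average this over $p\in\alpha+R$, and use (2) and $y_i\ge0$:

$$
\Phi(\alpha+\mathbf e_i)-\Phi(\alpha)\ \ge\ \frac1{|R|}\sum_{u\in R+\mathbf e_i}y_i(\alpha+u)\ \ge\ e^{-\epsilon}\,Y_i(\alpha).
$$

Start from $\alpha=0$, where $\Phi\ge0$. While some $i$ has $Y_i(\alpha)>e^\epsilon(1+\epsilon)\ell_i$, increase that $\alpha_i$ by one. Each increase raises $\Phi$ by at least $(1+\epsilon)\ell_i$. On the other hand, (1) and attainability give $g(p)\le\langle p,\ell\rangle$ for $p\ge0$. Hence, at all times,

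$$
(1+\epsilon)\langle\alpha,\ell\rangle\ \le\ \Phi(\alpha)\ \le\ \langle\alpha,\ell\rangle+B\|\ell\|_1 .
$$

So (3) always holds, and the process must stop. When it does, $Y(\alpha)\le e^\epsilon(1+\epsilon)\ell\le(1+3\epsilon)\ell$. ∎

### 4.2 Maximization

*Proof of Theorem 4.1 for maximization.* Let $\Phi(\alpha)=\mathbb E_{u\in Q}\,g(\alpha-u)$. For every $p\in\mathbb Z^d$ we have $(p+\mathbf e_i)^+\le p^++\mathbf e_i$, so (1) gives

$$
g(p+\mathbf e_i)\ \le\ \langle p^+,y(p+\mathbf e_i)\rangle+y_i(p+\mathbf e_i)\ \le\ g(p)+y_i(p+\mathbf e_i).
$$

Average this over $p\in\alpha-Q$, and use (2) and $y_i\ge0$:

$$
\Phi(\alpha+\mathbf e_i)-\Phi(\alpha)\ \le\ \frac1{|Q|}\sum_{u\in Q-\mathbf e_i}y_i(\alpha-u)\ \le\ e^{\epsilon}\,Y_i(\alpha).
$$

Start from $\alpha=0$, where $\Phi=0$ because $(-u)^+=0$. While some $i$ has $Y_i(\alpha)<e^{-\epsilon}(1-\epsilon)\ell_i$, increase that $\alpha_i$ by one. Each increase raises $\Phi$ by at most $(1-\epsilon)\ell_i$. On the other hand, (1) and attainability give $g(p)\ge\langle p^+,\ell\rangle\ge\langle p,\ell\rangle$. Hence, at all times,

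$$
\langle\alpha,\ell\rangle-B\|\ell\|_1\ \le\ \Phi(\alpha)\ \le\ (1-\epsilon)\langle\alpha,\ell\rangle .
$$

So (3) always holds, and the process must stop. When it does, $Y(\alpha)\ge e^{-\epsilon}(1-\epsilon)\ell\ge(1-2\epsilon)\ell$. ∎

### 4.3 From Targets to Objectives

*Proof of Theorem 2.1.* For **MinMax** and **MaxMin**, apply Theorem 4.1 with $\ell=(\mathrm{OPT},\dots,\mathrm{OPT})$ and $\kappa=1$. If $\mathrm{OPT}=0$, take $\alpha=0$. There is then nothing to prove for **MaxMin**. For **MinMax**, every step has a zero option, and the rule uses only such options because its prices are positive.

For general $f$, let $z$ be an optimal load, and choose the units as follows.

- If $z_i>0$, let $w_i$ be the power of two with $w_i\le z_i<2w_i$. The algorithm divides coordinate $i$ of every option by $w_i$.
- If $z_i=0$, let $w_i=\alpha_i=0$. The algorithm drops coordinate $i$. When minimizing, it first discards the options that are positive in this coordinate, none of which the optimal solution uses.

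If no coordinate remains, any remaining option will do. Otherwise the target $\ell_i=z_i/w_i\in[1,2)$ is attainable in the rescaled instance. Theorem 4.1 with $\kappa=2$ gives $\alpha\in\mathbf{NET}(q,1)$ for which the load, in the original units, is at most $(1+3\epsilon)z$ for minimization and at least $(1-2\epsilon)z$ for maximization. Monotonicity and homogeneity of $f$ give the stated ratios.

Finally, the single vector with entries $\beta_i=w_i(1+\alpha_i/N)$, where $N$ is the least power of two above $q$, carries all the information. In binary floating point, $w_i$ is read from the exponent of $\beta_i$ and $\alpha_i$ from its mantissa. ∎

## 5 Applications

We spell out the rule for the two applications highlighted in [5].

**Online Routing.** The coordinates are the $d$ edges of a network, and the options of a request are its candidate paths. A greedy choice is a shortest candidate path. By Theorem 4.1, there are nonnegative integer edge lengths $\alpha$ of total at most $2d^2/\epsilon^2$ with the following property. If each request is split equally over $u\in Q$, and each part follows a shortest path for the lengths $\alpha+u$, then the congestion is at most $(1+3\epsilon)\mathrm{OPT}$.

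**Online Nash Social Welfare.** Item $t$ is worth $v_{i,t}$ to agent $i$, and the objective is the geometric mean of the utilities. The box rule splits each item equally over $u\in R$ and gives each part to the first agent maximizing $(\alpha_i-u_i)^+v_{i,t}/w_i$. For the parameters of Theorem 2.1, this is a $(1-2\epsilon)$-approximation. By Theorem 2.2(a), $O(d\log(d/\epsilon))$ bits of prediction in total suffice for a $(1-O(\epsilon))$-approximation, however different the agents' scales are.

## 6 Closing Remarks

The proof uses only three facts: loads are nonnegative, greedy choices optimize linear functions, and a large box hardly changes under a unit shift.

The theorem makes no claim about running time, and here the two rules differ. The exponential rule has a closed form, whereas evaluating the box rule by enumeration takes up to $(B+1)^d$ greedy choices per step. Sampling an option from the box rule, which is all that randomized rounding requires, takes one greedy choice.

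One can also draw $n$ offsets $u$ at the start and average over these alone. For minimization, every price vector used has $p_i\ge1$, so $y_i(p)\le g(p)\le\kappa\|p\|_1\ell_i$. For maximization, give an $\epsilon/d$ share of each step to the best option of each coordinate. This satisfies every coordinate with $\max_{z\in P}z_i\ge(d/\epsilon)\ell_i$, and the others have $y_i(p)\le(d/\epsilon)\ell_i$. In both cases, Chebyshev's inequality and a union bound show that $n=\mathrm{poly}(\kappa,d,1/\epsilon)$ preserves the factor $1\pm O(\epsilon)$ with probability at least $0.99$. It would be interesting to find a deterministic polynomial-time rule with an equally short analysis.

## A Removing the Units

This appendix proves Theorem 2.2. Throughout, $z$ is an optimal load. A constant number of nonnegative integers bounded by $\mathrm{poly}(d,1/\epsilon)$ can be packed into one such integer, so we may supply several of them per coordinate.

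### A.1 Maximization

The algorithm infers the units from the input. The parameters tell it roughly when each inferred unit becomes correct.

*Proof of Theorem 2.2(a).* Let $a_i(t)=\sum_{s\le t}\max_{v\in A_s}v_i$ and $a_i=a_i(T)$. Coordinates with $a_i=0$ vanish in every solution, so we flag and ignore them. Assume from now on that every $a_i$ is positive.

Put $M=\lceil2d^2/\epsilon\rceil$, and let $w_i$ be the integer power of $M$ with $w_i/M<a_i\le w_i$. Let $\tau_i$ be the first step $t$ with $a_i(t)>w_i/M^2$. Number the coordinates so that $\tau_1\le\dots\le\tau_d$, and supply the rank of each coordinate as a parameter. With $\tau_{d+1}=T+1$, call the possibly empty interval $[\tau_j,\tau_{j+1})$ *phase $j$*.

*Guessing the units.* Supply the parity of $\log_Mw_i$. Let $\hat w_i(t)$ be the least power of $M$ that is at least $a_i(t)$ and whose exponent has this parity. If $a_i(t)=0$, let $\hat w_i(t)=1$. Then $\hat w_i(t)=w_i$ for all $t\ge\tau_i$.

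*Guessing the phase.* For $j<d$, the algorithm can compute

$$
C_j(t)=\sum_{i\le j}\frac{a_i(t-1)}{\hat w_i(t)},
$$

which is nondecreasing for $t\ge\tau_j$. Supply the number $\theta_j\in[0,d]$ obtained by rounding $C_j(\tau_{j+1})$ down to a multiple of $1/M^2$. In step $t$, the algorithm guesses that the phase is the least $j<d$ with $C_j(t)<\theta_j$, or $d$ if there is none.

Suppose $t$ lies in phase $j$. For $h<j$ we have $C_h(t)\ge C_h(\tau_{h+1})\ge\theta_h$. So the guess is right unless $j<d$ and $C_j(t)\ge\theta_j$, in which case we call $t$ *bad*. The bad steps of phase $j$, if any, form an interval $[t_0,\tau_{j+1})$. For each $i\le j$, their total contribution to $a_i$ is at most

$$
w_i\big(C_j(\tau_{j+1})-C_j(t_0)\big)\le w_i/M^2 .
$$

*Allocating.* Having guessed phase $j$, the algorithm divides each coordinate $i\le j$ of the current options by $\hat w_i(t)$ and sets the other coordinates to zero. It then applies the box rule.

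Let $I'$ be the instance formed by the modified steps $t\ge\tau_1$ that are not bad. It does not depend on the parameter $\alpha$ of the box rule. Coordinate $i$ of $I'$ is the original coordinate divided by $w_i$, except that the steps before $\tau_i$ and the bad steps of phases $i,\dots,d-1$ contribute nothing. The contribution of these missing steps to $a_i$ is at most

$$
dw_i/M^2\le da_i/M\le\epsilon a_i/(2d).
$$

In the original instance, consider the solution that follows the optimum with weight $1-\epsilon$ and takes the best option of each coordinate with weight $\epsilon/d$. Its $i$th load is at least $(1-\epsilon)z_i+\epsilon a_i/d$. Restricting it to $I'$ shows that the target

$$
\ell_i=\frac{(1-\epsilon)z_i+\epsilon a_i/(2d)}{w_i}\in\Big[\frac{\epsilon}{2dM},\,1\Big]
$$

is attainable in $I'$. Supply the vector $\alpha$ that Theorem 4.1 gives for $I'$ with $\kappa=2dM/\epsilon$.

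The box rule treats steps separately, and steps outside $I'$ can only add load. So the true load in coordinate $i$ is at least $(1-2\epsilon)w_i\ell_i\ge(1-3\epsilon)z_i$. Every supplied parameter ranges over $\mathrm{poly}(d,1/\epsilon)$ values. ∎

### A.2 Minimization of Subadditive Functions

*Proof of Theorem 2.2(b).* Here the units can be read from $f$. Let $c_i=f(\mathbf e_i)$. By subadditivity and monotonicity, coordinates with $c_i=0$ do not affect $f$, and we ignore them. Multiplying each other coordinate by $c_i$, we may assume that $f(\mathbf e_i)=1$ for all $i$.

Let $L=f(z)$. Monotonicity gives $z_i\le L$ for all $i$. If $L=0$, every step has a zero option, and the box rule uses only such options. Otherwise, the target $\ell_i=z_i+\epsilon L/d$ is attainable with $\kappa=1+d/\epsilon$, and subadditivity gives $f(\ell)\le(1+\epsilon)L$. Theorem 4.1 now yields a polynomially bounded $\alpha$ with $f(Y(\alpha))\le(1+3\epsilon)(1+\epsilon)L$. ∎

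### A.3 A Lower Bound for General Minimization

*Proof of Theorem 2.2(c).* The function $f(z)=\sqrt{z_1z_2}$ is well-behaved. Fix a deterministic algorithm with $m$ possible parameter vectors, and let $n>m$ and $H>1$. For $j\in\{1,\dots,n\}$, define the two-step instance $I_j$ by

$$
A_1=\big((H^k,H^{-k})\big)_{k=1}^n,\qquad A_2=\big((H^j,H^{-j})\big).
$$

Choosing option $j$ in the first step shows that $\mathrm{OPT}\le2$.

The first step is the same in all these instances, so each parameter vector determines the first-step fractions $x_1,\dots,x_n$. At most one of these fractions exceeds $\frac12$. Since $n>m$, some $j$ has $x_j\le\frac12$ under every parameter vector. On $I_j$, the product of the algorithm's two loads is

$$
\Big(H^j+\sum_kx_kH^k\Big)\Big(H^{-j}+\sum_kx_kH^{-k}\Big)\ \ge\ \sum_{k\ne j}x_k\big(H^{k-j}+H^{j-k}\big)\ \ge\ \frac H2 .
$$

The approximation ratio is therefore at least $\sqrt{H/8}$, and $H$ is arbitrary.

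For a randomized algorithm, take $n=2m$. By averaging, some $j$ has $\Pr[x_j>\frac12]\le\frac12$ under every parameter vector, so the same bound holds with probability at least $\frac12$. Dividing all options by $2H^n$ puts all loads in the unit square, so restricting $f$ to a bounded domain does not help. ∎
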